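# The Regularizing Effect without a Potential and the Rate of the Hybrid Inertial Projection-Proximal Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximal monotone operators on a Hilbert space which are sectorial with half-angle $\theta<\pi/2$. This class contains every maximal monotone operator that is 3-cyclically monotone or angle-bounded. We prove that Brézis's regularizing effect and maximal $L^2$ regularity for subdifferentials extend to the whole class. The price of dropping the potential is the factor $1/\cos\theta$, which is optimal in the maximal regularity estimate. We then consider the hybrid inertial projection-proximal method for such an operator having a zero, with any relative tolerance $\sigma<1$, inertial parameters in $[0,\alpha]$ with $\alpha<1/3$, and arbitrary regularization parameters $\mu_k>0$. Its best residual after $n$ steps is $O(1/\sum_{k\le n}\mu_k^{-1})$, and its iterates converge weakly if $\sum\mu_k^{-1}=\infty$.

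*2020 Mathematics Subject Classification:* Primary 47H05, 47H20, 65K15; Secondary 34G25, 35B65.

*Key words:* Maximal monotone operators, Angle-bounded operators, Regularizing effect, Maximal regularity, Hybrid projection-proximal method, Inertial method.

## 1. Introduction and Preliminaries

Subdifferentials of convex functions behave much better than general maximal monotone operators. Their flows regularize the initial data, and proximal methods converge faster on them. The usual proofs differentiate the potential along a trajectory, so they do not apply to variational inequalities that are not minimization problems. The linear theory suggests that the potential is inessential: an m-sectorial linear operator generates an analytic semigroup [17] and has maximal $L^2$ regularity [11], whether or not it is symmetric. We prove the nonlinear counterpart of these facts and draw its consequences for proximal methods.

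Let $\mathcal H$ be a real Hilbert space and $A$ a maximal monotone operator with domain $D(A)$. We write $J_\lambda=(I+\lambda A)^{-1}$ and $A_\lambda=(I-J_\lambda)/\lambda$. The element of least norm of $A(x)$ is $A^0x$, and $S:=A^{-1}(0)$. To find a point of $S$, Moudafi [21] combined the hybrid method of Solodov and Svaiter [25] with the inertial method of Alvarez and Attouch [2].

**Algorithm 1.1** ([21]). *Fix $x_0,x_1\in\mathcal H$ and $\sigma\in[0,1[$. At step $n\ge1$, take $\mu_n>0$ and $\alpha_n\ge0$, put $z_n=x_n+\alpha_n(x_n-x_{n-1})$, and find $y_n$ and $v_n\in A(y_n)$ with*
$$\|v_n+\mu_n(y_n-z_n)\|\le\sigma\max\{\|v_n\|,\mu_n\|y_n-z_n\|\}.\tag{1.1}$$
*If $v_n=0$, stop. Otherwise set*
$$x_{n+1}=z_n-\tau_nv_n,\qquad \tau_n=\frac{\langle v_n,z_n-y_n\rangle}{\|v_n\|^2}.\tag{1.2}$$

Weak convergence is proved in [21] when $S\neq\emptyset$, $\sup\mu_n<\infty$, $\sup\alpha_n<1$ and $\sum\alpha_n\|x_n-x_{n-1}\|^2<\infty$. The last condition holds automatically if $\alpha_n$ is nondecreasing with supremum less than $1/3$; see [1, 2].

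For general operators and constant $\mu_n$, the residual bounds for methods of this type are of order $n^{-1/2}$ [3, 10, 20]. This order is attained by the exact proximal method [13]. Order $1/n$ has been reached by changing the algorithm [18], including under a different relative error test [15]. For subdifferentials no change is needed: the exact proximal method has residual $O(1/\sum_{k\le n}\mu_k^{-1})$ [10, 14]. Between these two cases, spectral information on the Jacobian gives improved rates, but for nonlinear problems these are local [6].

The estimate for subdifferentials reflects a theorem of Brézis [7], [8, Ch. III] on the evolution problem
$$u'(t)+A(u(t))\ni f(t)\quad(0<t<T),\qquad u(0)=u_0\in\overline{D(A)}.\tag{1.3}$$
If $A=\partial\varphi$ and $f\in L^2$, then $\sqrt t\,u'\in L^2$. If also $f=0$ and $S\neq\emptyset$, then $\|A^0u(t)\|\le\operatorname{dist}(u_0,S)/t$. We replace the potential by the following condition. Throughout, $0\le\theta<\pi/2$ and
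$$K:=1/\cos\theta .$$

**Definition 1.2.** A continuous monotone map $F$ on a finite-dimensional Euclidean space $E$ is a *$\theta$-field* if, for all $a,b\in E$, in the sense of distributions,
$$\langle DF\,a,b\rangle-\langle DF\,b,a\rangle\le\tan\theta\,\big(\langle DF\,a,a\rangle+\langle DF\,b,b\rangle\big).\tag{1.4}$$
An operator $A$ on $\mathcal H$ is *$\theta$-sectorial* if the following holds. For every finite family $v_i\in A(y_i)$ and every $\epsilon>0$, there are a finite-dimensional subspace $E$ containing the $y_i$, a $\theta$-field $F$ on $E$, and points $y_i'\in E$ such that
$$\|y_i'-y_i\|\le\epsilon,\qquad\|F(y_i')-P_Ev_i\|\le\epsilon ,$$
where $P_E$ is the orthogonal projection onto $E$.

For smooth $F$, (1.4) says that the complex numerical range of each Jacobian lies in the sector $|\arg z|\le\theta$. The operator $A$ itself need not be continuous, single-valued or coercive.

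Recall that $A$ is *$n$-cyclically monotone* if $\sum_{j=1}^n\langle v_j,y_j-y_{j+1}\rangle\ge0$ whenever $v_j\in A(y_j)$ and $y_{n+1}=y_1$. It is *angle-bounded* with constant $c\ge1/4$ [9] if
$$\langle v_1-v_3,y_3-y_2\rangle\le c\,\langle v_1-v_2,y_1-y_2\rangle\quad\text{whenever }v_j\in A(y_j).$$

**Proposition 1.3.**

(a) *A maximal monotone operator that is $n$-cyclically monotone, $n\ge3$, is $\pi/n$-sectorial.*

(b) *A maximal monotone operator that is angle-bounded with constant $c$ is $\theta$-sectorial with $K=2\sqrt c$.*

(c) *Let $V\subset\mathcal H$ be a linear subspace and $\varphi:V\to\,]-\infty,+\infty]$ a convex function. Let $\mathfrak a:V\times V\to\mathbb R$ be linear in its second argument. Suppose that on each finite-dimensional $E\subset V$, the formula $\langle F_E(y),z\rangle=\mathfrak a(y,z)$ defines a $\theta$-field. Define $v\in A(y)$ to mean that $y\in\operatorname{dom}\varphi$ and*
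$$\mathfrak a(y,z-y)+\varphi(z)-\varphi(y)\ge\langle v,z-y\rangle\quad\text{for all }z\in V.$$
*Then $A$ is $\theta$-sectorial. In particular, subdifferentials are $0$-sectorial.*

*Proof.* The hypotheses of (a) and (b) are preserved by inversion and by addition of $\lambda I$, so they pass to $A_\lambda=(A^{-1}+\lambda I)^{-1}$. Put $E=\operatorname{span}\{y_i,v_i\}$ and $F=P_EA_\lambda|_E$. Since $F(y_i+\lambda v_i)=v_i$, it suffices to show that $F$ is a $\theta$-field. The defining inequalities pass to $F$, to its mollifications and, by rescaling, to each Jacobian $J$ of a mollification. Write $Q(a)=\langle Ja,a\rangle$ and $\Theta(a,b)=\langle Ja,b\rangle-\langle Jb,a\rangle$.

In case (a), use the points $a\cos(2\pi j/n)+b\sin(2\pi j/n)$, as in the linear theory [4]. They give
$$\sin(2\pi/n)\,\Theta(a,b)\le(1-\cos(2\pi/n))\,(Q(a)+Q(b)),$$
which is (1.4) with $\theta=\pi/n$.

In case (b), the points $2a,\,0,\,a+b$ give $\Theta(a,b)\le(4c-1)Q(a)+Q(b)$. Replace $(a,b)$ by $(ta,b/t)$ and let $t^{-2}\to\sqrt{4c-1}$. This gives (1.4) with $\tan\theta=\sqrt{4c-1}$.

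In case (c), put $E=\operatorname{span}\{y_i\}$ and $s_i=P_Ev_i-F_E(y_i)$. Then $s_i\in\partial\psi(y_i)$ for the convex function $\psi=\max_i\{\varphi(y_i)+\langle s_i,\cdot-y_i\rangle\}$ on $E$. The map $F_E+(\partial\psi)_\lambda$ is a $\theta$-field, and its value at $y_i+\lambda s_i$ tends to $P_Ev_i$ as $\lambda\to0$. $\square$

Our main result, Theorem 2.2, extends Brézis's theorem to $\theta$-sectorial maximal monotone operators. For instance, if such an operator is 3-cyclically monotone, $f=0$ and $S\ne\emptyset$, then
$$\|A^0u(t)\|\le 2\operatorname{dist}(u_0,S)/t .$$
Theorem 3.2 uses maximal regularity to obtain the corresponding rate for the best residual of Algorithm 1.1, when $\sup\alpha_n<1/3$.

To our knowledge, the regularizing effect has not been established before for general 3-cyclically monotone or angle-bounded operators. The closest results we know are those of Savaré [24], on maximal regularity for evolution inequalities with a coercive linear part, and of Nochetto, Savaré and Verdi [22], on optimal error estimates for the implicit Euler scheme with angle-bounded operators. Our key lemma draws on two classical ideas. One is Douglas's comparison of area with the energy of a harmonic extension [12]. The other is the use of multipliers in the time variable, as in Kaplan [16] and Zames and Falb [27].

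We use the following facts from [8, Ch. III].

- For $f\in L^1(0,T;\mathcal H)$, problem (1.3) has a unique weak solution. Two weak solutions satisfy
$$\|u(t)-\tilde u(t)\|\le\|u_0-\tilde u_0\|+\int_0^t\|f-\tilde f\|.\tag{1.5}$$
- A weak solution that is locally absolutely continuous on $]0,T[$ satisfies (1.3) almost everywhere.
- If $u_0\in D(A)$ and $f$ is Lipschitz, then $u$ is Lipschitz and stays in $D(A)$. If moreover $f=0$, then $u'=-A^0u$ almost everywhere and $\|A^0u(t)\|$ is nonincreasing.

## 2. Regularity Analysis

We first need a substitute for the chain rule. Let $\theta>0$, $\beta=\tan\theta$ and $r\in\{0,1\}$. Denote by $\langle\cdot,\cdot\rangle_r$ and $|\cdot|_r$ the scalar product and norm of
$$L^2_r:=L^2(\mathbb R,e^{r\xi}d\xi;\mathcal H),$$
and put $H^1_r=\{y\in L^2_r:y'\in L^2_r\}$. By Plancherel's theorem, $\hat y(\zeta)=\int e^{-\zeta\xi}y(\xi)\,d\xi$ represents $y\in L_r^2$ as a square integrable function on the line $\zeta=-r/2+i\omega$. On this line define
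$$\rho=\frac{rK^2}{2\beta},\qquad\gamma(\zeta)=\rho+\sqrt{\rho^2-\zeta^2},\qquad M(\zeta)=\zeta+\beta\gamma(\zeta),$$
with the principal square root. Since $K^2=1+\beta^2$, we have $\rho\ge r$, $2\rho\ge r\beta$ and $2\beta\rho\geq r$. Hence
$$\operatorname{Re}\gamma\ge\rho+|\omega|,\qquad\operatorname{Re}M\ge\beta|\omega|,\qquad|M|=O(1+|\omega|).\tag{2.1}$$
We use the same letter for a multiplier and the operator it defines. Thus $M$ maps $H^1_r$ into $L^2_r$. It preserves real functions because $M(\bar\zeta)=\overline{M(\zeta)}$.

**Lemma 2.1.** *Let $A$ be $\theta$-sectorial, with $\theta>0$ and $0\in A(0)$. If $y\in H^1_r$, $v\in L^2_r$ and $v(\xi)\in A(y(\xi))$ almost everywhere, then*
$$\langle v,My\rangle_r\ge0.\tag{2.2}$$

*Proof. Step 1: smooth fields.* Suppose that $v=F(y)$, where $F$ is a smooth $\theta$-field with bounded derivative and $F(0)=0$. Extend $y$ to the half-plane $\{(\xi,s):s>0\}$ by
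$$\hat Y(\zeta,s)=e^{-s\gamma(\zeta)}\hat y(\zeta).$$
By (2.1), $Y(\cdot,s)$ and all its derivatives belong to $L^2_r$ for $s>0$. The identity $\zeta^2+\gamma^2-2\rho\gamma=0$ gives
$$\beta\Delta Y+rK^2Y_s=0.$$
Put $V=F(Y)$, $W=e^{r(\xi+\beta s)}$ and
$$B_1=W(\beta Y_\xi+Y_s),\qquad B_2=W(\beta Y_s-Y_\xi).$$
Then
$$\partial_\xi B_1+\partial_sB_2=W\big(\beta\Delta Y+r(1+\beta^2)Y_s\big)=0.$$
Also, (1.4) with $a=Y_s$ and $b=Y_\xi$ says that
$$\langle V_\xi,B_1\rangle+\langle V_s,B_2\rangle\ge0.$$

Let $\Phi(s)=-\int_{\mathbb R}\langle V,B_2\rangle\,d\xi$. Since $DF$ is bounded, we may differentiate and then integrate by parts in $\xi$:
$$\Phi'(s)=-\int_{\mathbb R}\big(\langle V_s,B_2\rangle+\langle V_\xi,B_1\rangle\big)\,d\xi\le0.$$
Now $\Phi(s)=e^{r\beta s}\langle F(Y(\cdot,s)),MY(\cdot,s)\rangle_r$, which tends to $\langle F(y),My\rangle_r$ as $s\to0$. Moreover $e^{r\beta s/2}|e^{-s\gamma}|\le e^{-s|\omega|}$, so $\Phi(s)\to0$ as $s\to\infty$ by dominated convergence. This proves (2.2) for $F$.

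*Step 2: a bounded multiplier.* For $h>0$, the operator $M_h=M(I+hM)^{-1}$ is bounded on $L^2_r$. Let $F$ be as in Step 1 and let $y$ be merely in $L^2_r$. By (2.1), $\tilde y=(I+hM)^{-1}y$ belongs to $H^1_r$, and $M_hy=M\tilde y=(y-\tilde y)/h$. Monotonicity and Step 1 give
$$\langle F(y),M_hy\rangle_r\ge\langle F(\tilde y),M\tilde y\rangle_r\ge0.\tag{2.3}$$

*Step 3: general operators.* The fields in Definition 1.2 can be taken smooth with bounded derivative. Indeed, first mollify $F$, then replace $F$ by $F_\lambda$ and $y_i'$ by $y_i'+\lambda F(y_i')$, with $\lambda$ small. If $J$ is a Jacobian of $F$, the corresponding Jacobian $\tilde J$ of $F_\lambda$ satisfies
$$\langle\tilde J(I+\lambda J)a,(I+\lambda J)b\rangle=\langle Ja,b\rangle+\lambda\langle Ja,Jb\rangle,$$
so (1.4) is preserved. By including $(0,0)$ in the finite family and translating the approximating graph, we can also arrange that $F(0)=0$.

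Suppose that $(y,v)\in L_r^2\times L_r^2$ takes finitely many values $(y_i,v_i)$ in the graph of $A$. Then
$$\langle v,M_hy\rangle_r=\sum_{i,j}c_{ij}\langle v_i,y_j\rangle .$$
Here the sum runs over the nonzero pairs, and the $c_{ij}$ depend only on $M_h$ and on the sets where these pairs are taken. By (2.3), $\sum c_{ij}\langle F(y_i'),y_j'\rangle\ge0$ for each approximating field. Since $\langle v_i,y_j\rangle=\langle P_Ev_i,y_j\rangle$, letting $\epsilon\to0$ gives $\langle v,M_hy\rangle_r\ge0$.

A general pair $(y,v)$ is a limit of such pairs in $L^2_r\times L^2_r$. To see this, take a sequence in the graph which starts with $(0,0)$ and whose closure contains almost every value of $(y,v)$. Replace each value by a nearest point among the first $n$ terms, and use dominated convergence. Hence $\langle v,M_hy\rangle_r\ge0$ in general. Finally, $M_hy\to My$ in $L^2_r$ as $h\to0$, because $y\in H^1_r$. $\square$

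We can now prove the main result. Below, $\|\cdot\|_p$ is the norm of $L^p(0,T;\mathcal H)$.

**Theorem 2.2.** *Let $A$ be maximal monotone and $\theta$-sectorial. Let $u_0\in\overline{D(A)}$ and $f\in L^2(0,T;\mathcal H)$, and let $u$ be the weak solution of (1.3). Fix any pair $p,q$ with $q\in A(p)$.*

(i) *The function $u$ is locally absolutely continuous on $]0,T]$, satisfies (1.3) almost everywhere, and*
$$\|\sqrt t\,u'\|_2\le\frac1{\cos\theta}\left(\|\sqrt t\,(f-q)\|_2+\frac{\|u_0-p\|+\|f-q\|_1}{\sqrt2}\right).\tag{2.4}$$

(ii) *If $f=0$, then for every $t>0$ we have $u(t)\in D(A)$ and*
$$\|A^0u(t)\|\le\frac1{\cos\theta}\left(2\|q\|+\frac{\|u_0-p\|}t\right).\tag{2.5}$$

(iii) *We have $u'\in L^2(0,T;\mathcal H)$ if and only if $\int_0^1\|A_\lambda u_0\|^2d\lambda<\infty$. If this holds and $S\ne\emptyset$, then*
$$\max\{\|u'\|_2^2,\|f-u'\|_2^2\}\le\frac1{\cos^2\theta}\left(\|f\|_2^2+4\int_0^\infty\|A_\lambda u_0\|^2d\lambda\right).\tag{2.6}$$

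For $A=\partial\varphi$, the integral in (2.6) equals $2(\varphi(u_0)-\min\varphi)$. Thus (iii) also identifies the initial data of finite energy when there is no potential.

*Proof. Step 1: reductions.* A $0$-sectorial operator is $\theta$-sectorial for every $\theta>0$, so we may assume $\theta>0$. Replace $A,u,f$ by $A(\cdot+p)-q$, $u-p$, $f-q$. This preserves sectoriality and changes $A_\lambda u_0$ by at most $2\|q\|$. For (2.6) we choose $p\in S$ and $q=0$. We may therefore assume $p=q=0$.

For $\nu>0$, the operator $B=A+\nu I$ is maximal monotone and $\theta$-sectorial. Its resolvent satisfies $\|J^B_\lambda u_0\|\le\|u_0\|/(1+\nu\lambda)$ and $J^B_\lambda u_0=J_\lambda(u_0-\nu\lambda J^B_\lambda u_0)$. Therefore
$$\|B_\lambda u_0-A_\lambda u_0\|\le\frac{\nu\|u_0\|}{1+\nu\lambda},\qquad\int_0^\infty\|B_\lambda u_0-A_\lambda u_0\|^2d\lambda\le\nu\|u_0\|^2.\tag{2.7}$$

Choose $f_\nu\in C_c^\infty(]0,T[;\mathcal H)$ tending to $f$ in $L^2$ as $\nu\to0$, and extend it by zero. Let $U=U_\nu$ solve
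$$U'+g=f_\nu,\qquad g\in B(U),\qquad U(0)=J^B_\nu u_0$$
on $[0,\infty[$. It is Lipschitz. By strong monotonicity, $U$ and its difference quotients decay exponentially after time $T$, and hence so do $U'$ and $g$.

The functions $U_\nu$ are uniformly bounded and solve the equation for $A$ with right-hand side $f_\nu-\nu U_\nu$. Also $U_\nu(0)\to u_0$ by (2.7). Thus $U_\nu\to u$ uniformly on $[0,T]$ by (1.5). By weak compactness, it suffices to estimate $U'$ and $g$.

Finally, $\gamma-2\rho=-\zeta^2/\gamma$, so that
$$M(\zeta)=rK^2+\zeta N(\zeta),\qquad N(\zeta)=1-\frac{\beta\zeta}{\gamma(\zeta)}.$$
On the imaginary axis, $\gamma(i\omega)$ is real and at least $|\omega|$. Hence $\operatorname{Re}N=1$ and $|N|\le K$ there, and for both values of $r$,
$$\langle z,Nz\rangle_0=|z|_0^2,\qquad|Nz|_0\le K|z|_0\qquad(z\in L^2_0).\tag{2.8}$$

*Step 2: proof of (i) and (ii).* Take $r=1$ and use the logarithmic time $\xi=\log t$. Put
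$$y(\xi)=U(e^\xi),\qquad v(\xi)=g(e^\xi),\qquad\phi(\xi)=e^\xi f_\nu(e^\xi).$$
Then $y\in H^1_1$, $v\in L^2_1$, $y'\in L^2_0$ and $e^\xi v=\phi-y'$.

The function $N$ is holomorphic and bounded on the strip $|\operatorname{Re}\zeta|<1$. Therefore the operators it defines on $L^2_0$ and on $L^2_1$ agree on $L^2_0\cap L^2_1$. This follows by shifting the contour for smooth compact support, and then by density.

Lemma 2.1, applied to $B$, and (2.8) now give
$$0\le K^2\langle v,y\rangle_1+\langle\phi-y',Ny'\rangle_0\le K^2\langle v,y\rangle_1+K|\phi|_0|y'|_0-|y'|_0^2.$$
Since $\|U(t)\|\le\|U(0)\|+\int_0^t\|f_\nu\|$, we have
$$\langle v,y\rangle_1=\int_0^\infty\langle g,U\rangle\,dt=\tfrac12\|U(0)\|^2+\int_0^\infty\langle f_\nu,U\rangle\,dt\le\tfrac12\big(\|U(0)\|+\|f_\nu\|_1\big)^2.$$
It follows that
$$|y'|_0\le K\left(|\phi|_0+\frac{\|U(0)\|+\|f_\nu\|_1}{\sqrt2}\right).$$
Here $|y'|_0^2=\int_0^\infty t\|U'\|^2dt$ and $|\phi|_0=\|\sqrt t f_\nu\|_2$. Letting $\nu\to0$ proves (i).

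Return to the original variables and suppose $f=0$. By (i), $u(s)\in D(A)$ for almost every $s$, and hence for every $s>0$. Moreover $\|u'(s)\|\ge\|A^0u(t)\|$ for almost every $s<t$. So (2.4) with $T=t$ gives (2.5).

*Step 3: proof of (iii).* Suppose $u'\in L^2$. Since $A_t$ is $1/t$-Lipschitz and $f(t)-u'(t)\in A(u(t))$, for almost every $t$ we have
$$\|A_tu_0\|\le\|f(t)-u'(t)\|+\frac1t\int_0^t\|u'\|.$$
The right-hand side is square integrable by Hardy's inequality. This proves necessity.

For the converse, use the normalization of Step 1, under which $\|A_\lambda u_0\|\le\|u_0\|/\lambda$. Take $r=0$. Put $(y,v)=(U,g)$ for $t\ge0$, and
$$y(t)=J^B_{\nu-t}u_0,\qquad v(t)=B_{\nu-t}u_0\qquad(t<0).$$
The resolvent identity gives $\|J^B_\lambda u_0-J^B_\mu u_0\|\le|\lambda-\mu|\,\|B_\lambda u_0\|$. Thus $\|y'\|\le\|v\|$ for $t<0$. We have $y\in H^1_0$, $v\in L^2_0$ and $v\in B(y)$, and $\phi:=y'+v$ satisfies
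$$|\phi|_0^2\le\|f_\nu\|_2^2+4\int_0^\infty\|B_\lambda u_0\|^2d\lambda.$$
Lemma 2.1 reads $\langle v,Ny'\rangle_0\ge0$. Substitute first $v=\phi-y'$ and then $y'=\phi-v$. By (2.8), we obtain
$$|y'|_0\le K|\phi|_0,\qquad|v|_0\le K|\phi|_0.$$
Letting $\nu\to0$ and using (2.7) proves (2.6), and with it sufficiency. $\square$

**Remark 2.3** (Sharpness). Let $A$ be multiplication by $e^{i\theta}$ on $\mathbb C=\mathbb R^2$, with $\theta>0$. For $u_0=0$ and $f(t)=e^{-it/\sin\theta}$, the ratio $\|u'\|_2/\|f\|_2$ tends to $1/\cos\theta$ as $T\to\infty$. So the factor in (2.6) is optimal. For $f=0$ and $t=1/\cos\theta$, we have $t\|Au(t)\|=\|u_0\|/(e\cos\theta)$. So (2.5) with $q=0$ is optimal up to the factor $e$.

For $C^1$ fields in finite dimension, sectoriality is exactly the condition under which (2.6) holds in every metric.

**Proposition 2.4.** *A monotone $C^1$ map $F$ on $\mathbb R^d$ is a $\theta$-field if and only if the following holds. For every $p\in\mathbb R^d$, every symmetric positive definite matrix $P$, every $T>0$ and every $f\in L^2$, the solution of*
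$$u'+P^{-1}(F(u)-F(p))=f,\qquad u(0)=p,$$
*satisfies $\int_0^T\langle Pu',u'\rangle\le K^2\int_0^T\langle Pf,f\rangle$.*

*Proof.* If $F$ is a $\theta$-field, then so is $P^{-1}(F-F(p))$ for the scalar product $\langle P\cdot,\cdot\rangle$. Apply (2.6).

Conversely, suppose that $J=DF(p)$ violates (1.4). Then there is $z\in\mathbb C^d$ such that $s=\bar z^{\mathsf T}Jz$ is nonzero and $\psi:=|\arg s|\in\,]\theta,\pi/2]$. The vectors $\operatorname{Re}z$ and $\operatorname{Im}z$ are independent, since $s$ is not real. Define a real linear map $P$ on their span by $Pz=Jz/s$.

Monotonicity gives $|z^{\mathsf T}Jz|\le\operatorname{Re}s<|s|$. Hence $\bar z^{\mathsf T}Pz=1$ and $|z^{\mathsf T}Pz|<1$. These relations say that $\langle P\cdot,\cdot\rangle$ is symmetric and positive definite on the span. Therefore $P$ extends to a symmetric positive definite matrix, and $P^{-1}Jz=sz$.

Take $f=\epsilon\operatorname{Re}(e^{i\omega t}z)$ with $\omega\ne0,\pm\operatorname{Im}s$. Let $\epsilon\to0$, which linearizes the equation, and then let $T\to\infty$. The assumed estimate gives $|\omega|/|i\omega+s|\le K$. The supremum of the left-hand side over $\omega$ is $1/\cos\psi\in\,]K,+\infty]$, a contradiction. $\square$

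**Example 2.5.** Let $\Omega\subset\mathbb R^d$ be bounded and open, $1<p<\infty$, $\mathcal H=L^2(\Omega;\mathbb R^m)$ and $V=W_0^{1,p}\cap L^2$. Let $\mathbf a(x,z)$ be a Carathéodory field on $\Omega\times\mathbb R^{m\times d}$ such that, for some $c_1,c_2>0$,
$$|\mathbf a(x,z)|\le c_1(1+|z|^{p-1}),\qquad\mathbf a(x,z)\cdot z\ge c_2|z|^p-c_1.$$
Assume that $\mathbf a(x,\cdot)$ is a $\theta$-field for almost every $x$. For fields that are $C^1$ in $z$, this follows with $\tan\theta=L$ from the ellipticity condition $|D_z\mathbf a|\,|b|^2\le L\,D_z\mathbf a\,b\cdot b$.

In Proposition 1.3(c), take $\mathfrak a(y,z)=\int_\Omega\mathbf a(x,\nabla y)\cdot\nabla z$, and let $\varphi$ be the indicator of a nonempty closed convex subset of $V$. The hypothesis there holds because (1.4) is preserved by $F\mapsto T^*F(T\cdot)$, for linear $T$, and by integration. The resulting operator is maximal monotone, by the existence theorem for coercive monotone variational inequalities [19, Ch. 2].

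Consequently, for $u_0\in\overline{D(A)}$ and $f\in L^2$, the solution of the parabolic variational inequality associated with $\partial_tu-\operatorname{div}\mathbf a(x,\nabla u)=f$ satisfies $\sqrt t\,\partial_tu\in L^2(]0,T[\times\Omega)$. No potential is needed, and no smoothness of $\Omega$, of the constraint, or of $\mathbf a$ in $x$.

## 3. Convergence Analysis

We now return to Algorithm 1.1. The following lemma turns a bound on tails into a rate.

**Lemma 3.1.** *Let $B$, $\omega_k$ and $G_k$ $(1\le k\le n)$ be positive numbers such that*
$$\sum_{k=m}^n\omega_kG_k^2\le BG_m\qquad(1\le m\le n).$$
*Then $\min_kG_k\le2B/\sum_k\omega_k$.*

*Proof.* Let $E_m$ be the sum on the left, with $E_{n+1}=0$, and let $G=\min_kG_k$. Since $G_m\ge\max\{G,E_m/B\}$,
$$\sum_m\omega_m=\sum_m\frac{E_m-E_{m+1}}{G_m^2}\le\int_0^\infty\min\{G^{-2},B^2E^{-2}\}\,dE=\frac{2B}G.\qquad\square$$

**Theorem 3.2.** *Let $A$ be maximal monotone and $\theta$-sectorial, with $S\ne\emptyset$. Run Algorithm 1.1 with $\sigma\in[0,1[$, $0\le\alpha_k\le\alpha<1/3$ and arbitrary $\mu_k>0$. Put*
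$$\lambda_k=1/\mu_k,\qquad R=\operatorname{dist}(x_1,S)+\|x_1-x_0\|.$$
*There is a constant $C$, depending only on $\sigma$ and $\alpha$, such that for every $n$,*
$$\min_{k\le n}\|v_k\|\le\frac{CR}{\cos\theta}\cdot\frac{\max_{k\le n}\lambda_k}{\sum_{k\le n}\lambda_k^2},\tag{3.1}$$
$$\min_{k\le n}\|v_k\|\le\frac{CR}{\cos^4\theta}\cdot\frac1{\sum_{k\le n}\lambda_k}.\tag{3.2}$$
*If the algorithm does not stop and $\sum\lambda_k=\infty$, then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* We may assume $v_k\ne0$ for $k\le n$. If the algorithm stops later, set the unused $\alpha_k$ equal to zero. The letter $C$ denotes constants depending only on $\sigma$ and $\alpha$.

*Step 1: interpolation of the iterates.* By (1.1) and the Cauchy–Schwarz inequality,
$$\mu_k\langle v_k,z_k-y_k\rangle\ge(1-\sigma)\max\{\|v_k\|,\mu_k\|z_k-y_k\|\}^2.$$
Consequently,
$$(1-\sigma)\lambda_k\le\tau_k\le\frac{\lambda_k}{1-\sigma},\qquad\|z_k-y_k\|\le\frac{\tau_k\|v_k\|}{1-\sigma}.\tag{3.3}$$

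Put $d_k=x_k-x_{k-1}$ and $\delta_k^2=\|d_k\|^2+\|d_{k+1}\|^2$. We absorb the inertia by the change of variables of Attouch and Cabot [5]. Let
$$a_k=\sum_{j\ge k}\alpha_k\cdots\alpha_j,\qquad X_k=x_k+a_kd_k,\qquad\ell_k=(1+a_{k+1})\tau_k.$$
Then $a_k=\alpha_k(1+a_{k+1})$ and $a_k\le a:=\alpha/(1-\alpha)<1/2$. Since $d_{k+1}=\alpha_kd_k-\tau_kv_k$, we get
$$X_{k+1}=X_k-\ell_kv_k.$$
By (3.3), $\ell_k$ and $\lambda_k$ are comparable up to a factor depending only on $\sigma$.

Let $t_1=0$, $t_{k+1}=t_k+\ell_k$ and $I_k=[t_k,t_{k+1}[$. On $I_k$ define
$$X(t)=X_k-(t-t_k)v_k,\qquad v(t)=v_k,\qquad w(t)=X(t)-y_k.$$
We have $\tau_k\|v_k\|\le\frac43\delta_k$ and $X_k-y_k=(a_k-\alpha_k)d_k+z_k-y_k$. With $G_k:=\delta_k/\ell_k$ and $\kappa:=4/(1-\sigma)$, it follows that
$$\|v_k\|\le2G_k,\qquad\|w(t)\|\le\kappa\delta_k\quad(t\in I_k).\tag{3.4}$$

The projection (1.2) gives $\langle v_k,x_{k+1}-y_k\rangle=0$. Hence
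$$\int_{I_k}\langle v,w\rangle=\tfrac12\|X_k-x_{k+1}\|^2-\tfrac12\|X_{k+1}-x_{k+1}\|^2=\tfrac12\|a_kd_k-d_{k+1}\|^2-\tfrac12\|a_{k+1}d_{k+1}\|^2.$$
Using $\|b-d\|^2\ge\frac12\|d\|^2-\|b\|^2$, we obtain, with $\eta:=\frac18-\frac{a^2}2>0$,
$$\int_{I_k}\langle v,w\rangle\ge\eta\delta_k^2+\tfrac18\big(\|d_{k+1}\|^2-\|d_k\|^2\big).\tag{3.5}$$

Let $u$ be any Lipschitz solution of $u'+g=f$ with $g\in A(u)$, and put $e=\frac12\|X-u\|^2$. Monotonicity between $(X-w,v)$ and $(u,g)$ gives
$$e'\le\langle g-v,w\rangle-\langle f,X-u\rangle.\tag{3.6}$$
First take $u\equiv\bar x\in S$ and $f=g=0$. By (3.5), the quantity $\frac12\|X_k-\bar x\|^2+\frac18\|d_k\|^2$ decreases by at least $\eta\delta_k^2$ at each step. For an infinite run, this shows that $d_k\to0$ and that $\lim\|x_k-\bar x\|$ exists for every $\bar x\in S$. From now on, $\bar x$ is the projection of $x_1$ onto $S$. Then
$$\sum_k\delta_k^2\le CR^2,\qquad\|y_k-\bar x\|\le CR.\tag{3.7}$$

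*Step 2: proof of (3.1).* Fix $m\le n$. Let $u$ be the solution with $f=0$ and $u(t_{m+1})=y_m$. By (2.5),
$$\|A^0u(t_{m+1}+s)\|\le\min\{\|v_m\|,K\|y_m-\bar x\|/s\}.$$
Thus $\int_{t_{m+1}}^\infty\|g\|^2\le2K\|v_m\|\|y_m-\bar x\|\le CKRG_m$. By (3.4),
$$\int_{I_k}\langle g,w\rangle\le\frac\eta2\delta_k^2+\frac{\kappa^2\ell_k}{2\eta}\int_{I_k}\|g\|^2.$$
Integrate (3.6) over $[t_{m+1},t_{n+1}]$, and use (3.5) and $e(t_{m+1})\le\frac12\kappa^2\delta_m^2$. We find
$$\|X_{n+1}-u(t_{n+1})\|^2+\sum_{k=m}^n\delta_k^2\le C\Big(\delta_m^2+KRG_m\max_{m<k\le n}\ell_k\Big),\tag{3.8}$$
where an empty maximum is zero. Since $\delta_m^2\le CR\ell_mG_m$, Lemma 3.1 applies with $\omega_k=\ell_k^2$ and $B=CKR\max_{k\le n}\ell_k$. Together with (3.4), this gives (3.1).

*Step 3: proof of (3.2).* For irregular steps, we compare $X$ with a trajectory that is continually pulled towards it. Put $\Lambda=6\kappa^2K^2/\eta$ and
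$$h_1=\Lambda\ell_1,\qquad h_{k+1}=\max\{h_k-\ell_k,\Lambda\ell_{k+1}\},\qquad h(t)=h_k-(t-t_k)\quad(t\in I_k).$$
Then $1\le h_k/h\le1+2/\Lambda\le4/3$ on $I_k$. The function $h$ has only upward jumps, and $h_{k+1}\ge(1-1/\Lambda)h_k$.

Fix $m\le n$. Let $u$ solve
$$u'+g=f,\qquad g\in A(u),\qquad f=(X-u)/h_k\ \text{ on }I_k,\qquad u(t_m)=y_m$$
on $[t_m,t_{n+1}]$. A Lipschitz solution exists: solve successively on the intervals $I_k$, with the operator $A+I/h_k$ and the Lipschitz forcing $X/h_k$. In the rest of this step, integrals without limits are over $[t_m,t_{n+1}]$.

Since $\|A_\lambda y_m\|\le\min\{\|v_m\|,\|y_m-\bar x\|/\lambda\}$, the maximal regularity estimate (2.6) gives
$$\int\|g\|^2\le K^2\Big(\int\|f\|^2+CRG_m\Big).\tag{3.9}$$
On $I_k$ we have $e=\frac12h_k^2\|f\|^2$ and $h'=-1$. So (3.6) yields
$$\Big(\frac eh\Big)'\le-\frac12\Big(2\frac{h_k}h-\frac{h_k^2}{h^2}\Big)\|f\|^2+\frac{\langle g-v,w\rangle}h\le-\frac49\|f\|^2+\frac{\langle g-v,w\rangle}h.$$
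The jumps of $e/h$ are downward. Writing $b_k=\delta_k^2/h_k$ and $\Sigma=\sum_{k=m}^nb_k$, we deduce
$$\frac49\int\|f\|^2+\int\frac{\langle v,w\rangle}h\le\frac{\kappa^2}2b_m+\int\frac{\langle g,w\rangle}h.\tag{3.10}$$

We estimate the two integrals containing $w$. By (3.4), replacing $h$ by $h_k$ in $\int_{I_k}\langle v,w\rangle/h$ causes an error of at most $4\kappa b_k/\Lambda$. Apply (3.5) and sum by parts, using $h_k^{-1}-h_{k-1}^{-1}\le(\Lambda h_k)^{-1}$. This gives
$$\int\frac{\langle v,w\rangle}h\ge\Big(\eta-\frac{5\kappa}\Lambda\Big)\Sigma-\frac18b_m.$$
Next, (3.4) and $\ell_k\le h_k/\Lambda$ give $\int\|w/h\|^2\le16\kappa^2\Sigma/(9\Lambda)$. By (3.9),
$$\int\frac{\langle g,w\rangle}h\le\frac4{9K^2}\int\|g\|^2+\frac{9K^2}{16}\int\Big\|\frac wh\Big\|^2\le\frac49\int\|f\|^2+CRG_m+\frac{K^2\kappa^2}\Lambda\Sigma.$$

Insert these estimates in (3.10). The terms in $f$ cancel. Moreover, $(5\kappa+K^2\kappa^2)/\Lambda\le\eta/2$ and $b_m\le\delta_mG_m\le CRG_m$. Hence
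$$\sum_{k=m}^n\omega_kG_k^2=\Sigma\le CRG_m,\qquad\text{where }\omega_k:=\ell_k^2/h_k.\tag{3.11}$$

It remains to bound $\sum\omega_k$ from below. Call $j$ a reset if $h_j=\Lambda\ell_j$; the index $1$ is a reset. If $j$ is a reset and none of $j+1,\dots,j'$ is, then
$$\Lambda\ell_j-(\ell_j+\dots+\ell_{j'-1})=h_{j'}\ge\ell_{j'}.$$
Thus $\ell_j+\dots+\ell_{j'}\le\Lambda\ell_j=\Lambda^2\omega_j$. Summing over the resets gives $\sum_{k\le n}\omega_k\ge\Lambda^{-2}\sum_{k\le n}\ell_k$. Lemma 3.1 and (3.11) now show that
$$\min_{k\le n}G_k\le\frac{CK^4R}{\sum_{k\le n}\lambda_k},\tag{3.12}$$
which implies (3.2).

*Step 4: weak convergence.* Suppose that the run is infinite and $\sum\lambda_k=\infty$. The $G_k$ are positive, so (3.12) gives $\liminf G_k=0$. Fix $\epsilon>0$. For large $n$, let $m=m(n)\le n$ be the last index with $G_m\le\epsilon$. Then $m(n)\to\infty$, and $\ell_k\le\delta_k/\epsilon$ for $m<k\le n$.

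Since $\delta_k\to0$, the right-hand side of (3.8) tends to zero as $n\to\infty$. The trajectory $u$ in (3.8) satisfies $\|A_1u(t_{n+1})\|\le\|v_m\|\le2\epsilon$. As $A_1$ is nonexpansive and $X_n-x_n\to0$, we obtain $\limsup\|A_1x_n\|\le2\epsilon$.

Thus $A_1x_n\to0$. Since $A_1x_n\in A(x_n-A_1x_n)$, maximal monotonicity shows that every weak cluster point of $\{x_n\}$ lies in $S$. Step 1 and Opial's lemma [23] complete the proof. $\square$

**Remark 3.3.** If $\sigma=\alpha=0$, then $\|v_n\|$ is nonincreasing, so (3.1) and (3.2) bound the last residual. The example $A=I$ shows that the condition $\sum\lambda_k=\infty$ cannot be dropped.

For constant parameters, (3.1) has the right order in both $n$ and $\theta$ when $n\ge K^2$. Indeed, take $\sigma=\alpha=0$, $\mu_k=1$, $x_0=x_1$, and $A=(K/n)e^{i\theta}$ on $\mathbb C$. Then
$$\|v_n\|=\frac{KR}n\Big(1+\frac2n+\frac{K^2}{n^2}\Big)^{-n/2}\ge e^{-3/2}\,\frac{KR}n.$$

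**Remark 3.4.** Theorem 3.2 also holds for the hybrid proximal extragradient iteration [26], in which $v_k\in A(y_k)$ and
$$x_{k+1}=x_k-\lambda_kv_k,\qquad\|x_{k+1}-y_k\|\le\sigma\|x_k-y_k\|.$$
This includes Tseng's forward-backward-forward method. In the proof, take $X_k=x_k$, $\ell_k=\lambda_k$ and $\delta_k=\|x_k-y_k\|$, and replace $d_k$ by $0$. Then (3.4) holds, and (3.5) holds with $\eta=(1-\sigma^2)/2$. The rest is unchanged.

## 4. Conclusion

The regularizing effect and maximal $L^2$ regularity of convex gradient flows do not require a potential. They hold for every sectorial maximal monotone operator, in particular for the 3-cyclically monotone and angle-bounded ones, with the factor $1/\cos\theta$. On this class, when a zero exists and $\sup\alpha_n<1/3$, the hybrid inertial projection-proximal method attains the order of residual known for exact proximal minimization. It does so with any fixed tolerance $\sigma<1$ and with no restriction on the regularization parameters.

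With errors or inertia, our estimates concern the best residual rather than the last one. We do not know whether the power $4$ in (3.2) can be lowered to $1$, nor the exact constant in (2.5) for $\theta>0$.
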